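# Truncation-independent decay rates for linear hyperbolic balance laws with bounded random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary feedback for linear hyperbolic balance laws with nonvanishing speeds, whose coefficients depend continuously on finitely many bounded random parameters. A nonlocal Lyapunov function yields a prescribed mean squared decay rate if a dissipativity condition holds and the eigenmodes of all realizations decay faster. The coupling between different speeds need not be small. The estimate holds for the exact solution and, with the same constants, for all stochastic Galerkin spaces that are nearly invariant under multiplication by the parameters. If the speeds are random, the Riemann invariants are rescaled before the projection. For $2\times2$ systems with local feedback, every rate below the optimal one is reached. Near invariance cannot be dropped: there is a stable system all of whose Legendre truncations are unstable. For independent uniform parameters we construct nearly invariant polynomial spaces which, for a fixed number of parameters, have asymptotically the usual dimension.

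## 1 Introduction

Feedback laws for hyperbolic systems are usually analyzed by combining *dissipative boundary conditions* with a diagonally weighted $L^2$-norm as Lyapunov function [1,2]. Suitable weights need not exist when the source term is large [3]. Other weights are proposed in [4], and a strict Lyapunov function for a locally damped wave equation is given in [5]. Under structural assumptions, the decay rate of a single deterministic system is determined by its spectrum [6,7]; see also [8] for a stability criterion in the $2\times2$ case.

Bambach, Gerster, Herty and Imran [9] carried the Lyapunov approach over to random $2\times2$ systems. They project onto a truncated generalized polynomial chaos (gPC), diagonalize the resulting system and apply diagonal weights. Their main theorem [9, Th. 2] concerns one truncation at a time, with a rate and a constant that depend on it. Hence, it does not by itself control the exact solution. Moreover, the rate is positive only if the weights dominate the whole source term. Later work treats upwind schemes with random data [10] and backstepping for Markov jump parameters [11].

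There is an obstacle to any uniform statement, since Galerkin projections of stable systems can be unstable [12–14]. For ordinary differential equations, Pulch and Augustin [13] restore stability by transforming the state with a factor of the solution to a parameter-dependent Lyapunov equation. Meghaichi and Xing [15] modify the Galerkin product on tensor product spaces to preserve hyperbolicity.

This paper improves [9, Th. 2] as follows. The parameters are bounded, the coefficients are continuous and the speeds do not vanish.

- **Uniform decay.** Positivity of the interior Lyapunov matrix is needed only on eigenvectors of the advection matrix, if the realizations satisfy a spectral condition. The estimate then holds for the exact solution and for all Galerkin spaces with a small *defect*, after a diagonal rescaling if the speeds are random (Theorem 2).
- **Optimal rate.** For $2\times2$ systems with local feedback, and for two classes of larger systems, every rate below the optimal one is obtained (Theorem 7).
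- **Admissible spaces.** A sequence of Galerkin spaces inherits these rates for all such systems if and only if its defect tends to zero. Legendre truncations never have this property (Theorem 8). For independent uniform parameters, a pairwise rotation of the Legendre polynomials restores it, also for total degree truncations (Theorem 9).

Several ingredients are borrowed. The eigenvector condition and the compensating matrix are modelled on Shizuta and Kawashima [16]. The nonlocal terms resemble Glimm's interaction potential [17] and use Datko's Lyapunov operator [18]. The high-frequency argument for optimality follows [6] and Silkowski's criterion [19]. A vanishing defect is quasidiagonality in the sense of Halmos [20]. The rotation of polynomials adapts Berg's technique [21] and the smooth projections of Coifman and Meyer [22]; related polynomial bases occur in [23].

Section 2 introduces the Galerkin formulation and the defect. Section 3 contains the stability analysis. Section 4 characterizes and constructs admissible spaces. Section 5 returns to the viscoplastic model of [9] and shows that boundedness of the parameters cannot be omitted.

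## 2 Random hyperbolic boundary value problems

Let $\xi$ be a random vector with law $\mathbb P$ and values in a compact set $\Xi\subset[-1,1]^M$. Its components may be dependent. In Riemann coordinates, the deviation $\mathcal R(t,x;\xi)\in\mathbb R^n$ from a desired state satisfies
$$
\partial_t\mathcal R+\Lambda(x;\xi)\,\partial_x\mathcal R=-C(x;\xi)\,\mathcal R\quad\text{on }(0,L),\qquad \mathcal R_{\rm in}=B(\xi)\,\mathcal R_{\rm out}.\tag{1}
$$
The real matrices $\Lambda=\operatorname{diag}\{\lambda_i\}$, $C$ and $B$ are continuous in all arguments. There are signs $J_i\in\{\pm1\}$ with $J_i\lambda_i>0$ on $[0,L]\times\Xi$. We set
$$J=\operatorname{diag}\{J_i\},\qquad E=|\Lambda|^{-1}.$$
Component $i$ enters the domain at $x_i=0$ if $J_i=1$ and at $x_i=L$ otherwise. The subscript "in" evaluates component $i$ at $x_i$, and "out" evaluates it at the other end. The same convention applies to diagonal matrices. The setting of [9] is $n=2$, $\lambda_2<0<\lambda_1$ and a deterministic $B$.

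We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H=L^2((0,L);\mathbb R^n)$. The inner product of $\mathbb L^2=L^2(\Xi,\mathbb P)$ is $\langle\cdot,\cdot\rangle_{\mathbb P}$.

### 2.1 Polynomial chaos spaces and their defect

Let $\mathcal S\subset\mathbb L^2$ be a closed subspace with orthogonal projection $\Pi$. Bounded functions of $\xi$ are identified with multiplication operators. The **defect** of $\mathcal S$ is
$$\delta(\mathcal S)=\max_{j=1,\dots,M}\big\|(I-\Pi)\,\xi_j\,\Pi\big\|_{\mathbb L^2\to\mathbb L^2}.$$
For instance, $\delta(\mathbb L^2)=0$. A multi-element space [24] on disjoint cubes of side $h$ has defect at most $h/2$, because $\Pi$ commutes with functions that are constant on each cube.

**Lemma 1.** *Let $f$ be continuous on $[0,L]\times\Xi$. Then $\sup_x\|(I-\Pi)f(x;\cdot)\Pi\|\to0$ as $\delta(\mathcal S)\to0$, uniformly in $\mathbb P$ and $\mathcal S$.*

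*Proof.* The seminorm $[f]=\|(I-\Pi)f\Pi\|$ satisfies $[f]\le\|f\|_\infty$. Inserting $\Pi+(I-\Pi)$ between two factors gives $[fg]\le[f]\|g\|_\infty+\|f\|_\infty[g]$. Hence, a monomial of degree $k$ has seminorm at most $k\,\delta(\mathcal S)$. It remains to approximate $f$ uniformly by polynomials in $(x,\xi)$. ∎

### 2.2 Stochastic Galerkin formulation

We write $\widehat f=\Pi f|_{\mathcal S}$, entrywise for matrices. The **stochastic Galerkin formulation** for $u(t,x)\in\mathcal S^n$ is
$$
\partial_tu+\widehat\Lambda(x)\,\partial_xu=-\widehat C(x)\,u,\qquad u_{\rm in}=\widehat B\,u_{\rm out}.\tag{2}
$$
It is the formulation of [9] when the coefficients belong to $\mathcal S$ and $B$ is deterministic. For $\mathcal S=\mathbb L^2$ it is the exact problem (1). The operator $E_{\mathcal S}=(\widehat{|\Lambda|})^{-1}$ is symmetric, with positive upper and lower bounds independent of $x$, $\mathbb P$ and $\mathcal S$.

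Let $\mathcal A_{\mathcal S}=-\widehat\Lambda\partial_x-\widehat C$, defined on the functions in $H^1((0,L);\mathcal S^n)$ that satisfy the boundary condition. It generates a strongly continuous semigroup by a standard argument [25], which we recall.

Take $Q_0=\operatorname{diag}\{e^{\beta|x-x_i|}\}$ with $e^{\beta L}\ge\max_\Xi\|B\|_2^2$. For large $\omega$, the operator $-J\partial_x-\omega$ on the same domain is dissipative for the weight $Q_0$. It is boundedly invertible, since explicit integration reduces its inversion to that of $I-e^{-\omega L}\widehat B$. Thus $\widehat{|\Lambda|}(-J\partial_x-\omega)$ is boundedly invertible and dissipative for the weight $Q_0E_{\mathcal S}$. It is a generator by the Lumer–Phillips theorem, and $\mathcal A_{\mathcal S}$ is a bounded perturbation of it.

In particular, each realization has a generator $\mathcal A_\xi$ on $H$, whose resolvent is compact. For $\mathcal S=\mathbb L^2$ the resolvent, and hence the semigroup, acts realization by realization.

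## 3 Lyapunov stability analysis

Our aim is the estimate
$$
\mathbb E\big[\|u(t)\|^2\big]\le c\,e^{-\mu t}\,\mathbb E\big[\|u(0)\|^2\big]\quad\text{for all }t\ge0\text{ and all solutions of (2)},\tag{$\mathbb E_\mu$}
$$
with constants that do not depend on the truncation.

A **weight** is a positive diagonal matrix $Q(x;\xi)=\operatorname{diag}\{q_i\}$ such that $Q$ and $\partial_xQ$ are continuous. With $W=QE$ we define
$$
\mathcal H(\xi)=B^{\rm T}Q_{\rm in}B-Q_{\rm out},\qquad 
\mathcal M(x;\xi)=-J\partial_xQ+WC+C^{\rm T}W-\mu W .
$$

**Theorem 2.** *Let $\mu\in\mathbb R$. Assume that a weight $Q$ satisfies, for all $(x,\xi)\in[0,L]\times\Xi$, the **dissipativity condition***
$$
\mathcal H(\xi)<0\quad\text{and}\quad z^{\rm T}\mathcal M(x;\xi)z>0\ \text{ for all eigenvectors }z\text{ of }\Lambda(x;\xi).\tag{$\mathcal D_\mu$}
$$
*Assume also the **spectral condition***
$$
\operatorname{Re}s<-\mu/2\quad\text{for all eigenvalues }s\text{ of }\mathcal A_\xi\text{ and all }\xi\in\Xi.\tag{$\Sigma_\mu$}
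$$
*Then there are $c,\delta_0>0$ and $\mu_1>\mu$, independent of $\mathbb P$ and $\mathcal S$, such that $(\mathbb E_{\mu_1})$, and hence $(\mathbb E_\mu)$, holds*

*(a) for the exact solution, i.e. $\mathcal S=\mathbb L^2$;*

*(b) for every closed subspace with $\delta(\mathcal S)\le\delta_0$, provided that for each $i$ at least one of $q_i$ and $\lambda_i$ is independent of $\xi$.*

*The proviso in (b) can always be met by a rescaling: the system for $Q^{1/2}\mathcal R$ satisfies both conditions with the weight $I$.*

*Proof.* We begin with the last assertion. For $D=Q^{1/2}$, the rescaled system has the source matrix $DCD^{-1}-\Lambda(\partial_xD)D^{-1}$ and the boundary matrix $D_{\rm in}BD_{\rm out}^{-1}$. For the weight $I$, its matrices in $(\mathcal D_\mu)$ are $D_{\rm out}^{-1}\mathcal HD_{\rm out}^{-1}$ and $D^{-1}\mathcal MD^{-1}$. The eigenspaces of $\Lambda$ and the spectra are unchanged, so both conditions persist.

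Replacing $u$ by $e^{\mu t/2}u$ and $C$ by $C-\frac\mu2I$, we assume $\mu=0$ from now on. Steps 1–4 concern one fixed realization with generator $\mathcal A$. A prime denotes $\partial_x$.

**Step 1: An identity.** Let $\mathcal F$ be the space of symmetric operators on $H$ that map $H$ boundedly into $H^1$. These operators are compact on $H$. For $F\in\mathcal F$, $u,m,g\in H$ and $y,w\in\mathbb R^n$, define the bounded quadratic form
$$
\begin{aligned}
\mathcal N_F(u,y,m,g,w)={}&(JQ'u,u)+2\big((Fm)',Ju\big)-2(Qu+Fm,g)\\
&+w^{\rm T}Q_{\rm in}w-y^{\rm T}Q_{\rm out}y+2w^{\rm T}(Fm)_{\rm in}-2y^{\rm T}(Fm)_{\rm out}.
\end{aligned}
$$
For $u\in H^1$, integration by parts gives
$$
-2(Qu+Fm,\ Ju'+g)=\mathcal N_F(u,u_{\rm out},m,g,u_{\rm in}).\tag{3}
$$
We set
$$
V_F(u)=(QEu,u)+(FEu,Eu),\qquad N_F(u,y)=\mathcal N_F(u,y,Eu,ECu,By).
$$
Since $E\mathcal Au=-Ju'-ECu$, the symmetric bilinear form of $V_F$ satisfies
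$$
2V_F(\mathcal Au,u)=N_F(u,u_{\rm out})\quad\text{for }u\in D(\mathcal A).\tag{4}
$$
For $F=0$ we have $N_0(u,y)=-(\mathcal Mu,u)+y^{\rm T}\mathcal Hy$. We will find $F\in\mathcal F$ and $\varepsilon>0$ such that
$$
V_F(u)\ge\varepsilon\|u\|^2,\qquad N_F(u,y)\le-\varepsilon\big(\|u\|^2+|y|^2\big)\qquad\text{on }H\times\mathbb R^n.\tag{5}
$$

**Step 2: Compensation of the coupling.** At a fixed point $x$, define a skew-symmetric matrix by
$$X_{ij}=\frac{|\lambda_i\lambda_j|\,\mathcal M_{ij}}{\lambda_i-\lambda_j}\ \text{ if }\lambda_i\ne\lambda_j,\qquad X_{ij}=0\ \text{ otherwise}.$$
Then $\mathcal M_X=\mathcal M-E(\Lambda X-X\Lambda)E$ is the block diagonal part of $\mathcal M$ with respect to the eigenspaces of $\Lambda$. It is positive definite by $(\mathcal D_0)$. With $X$ frozen, it stays so near $x$. Since $\mathcal M_X$ is affine in $X$, a partition of unity yields a smooth skew-symmetric $X(x)$ and $\varepsilon_1>0$ with
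$$\mathcal M_X\ge3\varepsilon_1I\ \text{ on }[0,L],\qquad \mathcal H\le-3\varepsilon_1I.$$
Define
$$
(F_1m)(x)=\frac14\int_0^L\operatorname{sgn}(x-\tilde x)\,\big(X(x)+X(\tilde x)\big)\,m(\tilde x)\,{\rm d}\tilde x .
$$
This operator is symmetric, and
$$(F_1m)'(x)=X(x)m(x)+\frac14X'(x)\int_0^L\operatorname{sgn}(x-\tilde x)\,m(\tilde x)\,{\rm d}\tilde x.$$
Hence $F_1\in\mathcal F$. Because $2(XEu,Ju)=(E(\Lambda X-X\Lambda)Eu,u)$, we obtain
$$
N_{F_1}(u,y)=-(\mathcal M_Xu,u)+y^{\rm T}\mathcal Hy+(K_1u,u)+y^{\rm T}K_2u
$$
with compact operators $K_1:H\to H$ and $K_2:H\to\mathbb R^n$.

By $(\Sigma_0)$ and compactness of the resolvent, the closed right half-plane lies in the resolvent set of $\mathcal A$. For every compact $K$ and every $\theta>0$ there is $c_\theta$ with
$$\|Ku\|^2\le\theta\|u\|^2+c_\theta\|\mathcal A^{-1}u\|^2.$$
Otherwise there would be unit vectors with $\mathcal A^{-1}u_k\to0$ and $\|Ku_k\|^2\ge\theta$. As $\mathcal A^{-1}$ is injective, they tend weakly to zero, which contradicts compactness. Together with Young's inequality, this gives $c_1>0$ with
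$$
N_{F_1}(u,y)\le-\varepsilon_1\big(\|u\|^2+|y|^2\big)+c_1\|\mathcal A^{-1}u\|^2.\tag{6}
$$

**Step 3: Stability of the realization.** By the Gearhart–Prüss theorem [26], a semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on the right half-plane. Suppose the resolvent is unbounded there. After complexification, there are $s_k$ with $\operatorname{Re}s_k\ge0$ and unit vectors $u_k\in D(\mathcal A)$ such that
$$f_k=(s_k-\mathcal A)u_k\to0.$$
Then $|s_k|\to\infty$, and $\operatorname{Re}s_k$ is bounded by the Hille–Yosida estimate. The identity $s_k\mathcal A^{-1}u_k=u_k+\mathcal A^{-1}f_k$ shows $\mathcal A^{-1}u_k\to0$. Thus $u_k\rightharpoonup0$, and $\liminf V_{F_1}(u_k)\ge0$ since $F_1$ is compact. However, the Hermitian extensions of (4) and (6) give
$$2\operatorname{Re}s_k\,V_{F_1}(u_k)\le-\varepsilon_1+o(1).$$
This contradiction shows that $e^{t\mathcal A}$ is exponentially stable.

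**Step 4: Removal of the remainder.** The operator $P=\int_0^\infty e^{t\mathcal A^*}e^{t\mathcal A}\,{\rm d}t$ is bounded and symmetric. It satisfies $2(P\mathcal Av,v)=-\|v\|^2$ on $D(\mathcal A)$.

Let $Y=(E\mathcal A)^{-1}$. For $h\in H$ and $v=Y^*h$ we have $(v,E\mathcal A\varphi)=(h,\varphi)$ for all test functions $\varphi$. This means $Jv'=C^{\rm T}Ev+h$, so $Y^*$ maps $H$ boundedly into $H^1$. Therefore
$$F=F_1+c_1Y^*PY\in\mathcal F,\qquad V_F(u)=V_{F_1}(u)+c_1(P\mathcal A^{-1}u,\mathcal A^{-1}u).$$
For $u\in D(\mathcal A)$, relations (4) and (6) yield
$$N_F(u,u_{\rm out})=N_{F_1}(u,u_{\rm out})-c_1\|\mathcal A^{-1}u\|^2\le-\varepsilon_1\big(\|u\|^2+|u_{\rm out}|^2\big).$$
The pairs $(u,u_{\rm out})$ with $u\in D(\mathcal A)$ are dense in $H\times\mathbb R^n$, because boundary values can be changed at arbitrarily small cost in $L^2$. This proves the second inequality in (5).

For small $\theta>0$ it follows that $N_F-\theta N_0\le0$. Hence, $V_F-\theta V_0$ does not increase along classical solutions. It tends to zero by Step 3. Thus $V_F\ge\theta V_0$ on $D(\mathcal A)$, and by density on $H$. This proves the first inequality in (5).

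**Step 5: Uniformity in the parameter.** For fixed $F$, the forms $V_F$ and $N_F$ depend continuously on $\xi$ in the norm of bounded forms. Here it is essential that $N_F$ contains no derivative of $u$. So (5) persists, with $\varepsilon/2$, in a neighbourhood of each parameter. By compactness there is a Borel map $\xi\mapsto F(\xi)\in\mathcal F$ with finitely many values such that (5) holds on $\Xi$ with one $\varepsilon>0$. The forms $\mathcal N_{F(\xi)}$ are uniformly bounded. None of these objects depends on $\mathbb P$ or $\mathcal S$.

**Step 6: The Galerkin system.** Let $u$ solve (2) with $u(0)\in D(\mathcal A_{\mathcal S})$. The functions $m=E_{\mathcal S}u$ and $g=E_{\mathcal S}\widehat Cu$ take values in $\mathcal S^n$ and satisfy
$$\partial_tm+J\partial_xu+g=0.$$
We define the **Lyapunov function**
$$
\mathcal L(t)=\mathbb E\big[(Qm,u)+(Fm,m)\big].
$$
Its first term is the quadratic form of $\widehat QE_{\mathcal S}$. In both cases (a) and (b) the two factors commute, so this operator is symmetric. Applying (3) for almost every $\xi$ gives
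$$
\frac{\rm d}{{\rm d}t}\mathcal L=2\,\mathbb E\big[(Qu+Fm,\partial_tm)\big]=\mathbb E\big[\mathcal N_F(u,u_{\rm out},m,g,u_{\rm in})\big].\tag{7}
$$
From $\Pi|\Lambda|m=u$ and $\Pi|\Lambda|g=\Pi Cu$ we obtain
$$
\begin{aligned}
m-Eu&=E(I-\Pi)|\Lambda|m,\\
g-ECu&=E(I-\Pi)\big(|\Lambda|g-Cu\big),\\
u_{\rm in}-Bu_{\rm out}&=-(I-\Pi)Bu_{\rm out}.
\end{aligned}
$$
Let $\eta$ be the supremum of $\|(I-\Pi)f\Pi\|$ over all $x$ and all entries $f$ of $\Lambda(x;\cdot)$, $C(x;\cdot)$ and $B$. Let $\mathcal E=\mathbb E[\|u\|^2+|u_{\rm out}|^2]$. In the root mean square norm, the three differences above are $O(\eta\,\mathcal E^{1/2})$, while $m$, $g$ and $u_{\rm in}$ are $O(\mathcal E^{1/2})$. The implied constants are independent of $\mathbb P$ and $\mathcal S$.

Comparing (7) with $\mathbb E[N_F(u,u_{\rm out})]$ and $\mathcal L$ with $\mathbb E[V_F(u)]$, we get from (5) and the Cauchy–Schwarz inequality
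$$
\frac{\rm d}{{\rm d}t}\mathcal L\le-(\varepsilon-c_2\eta)\,\mathcal E,\qquad(\varepsilon-c_2\eta)\,\mathbb E\big[\|u\|^2\big]\le\mathcal L\le c_2\,\mathbb E\big[\|u\|^2\big],
$$
where $c_2$ is again independent of $\mathbb P$ and $\mathcal S$. In case (a), $\eta=0$. In case (b), Lemma 1 provides $\delta_0$ such that $c_2\eta\le\varepsilon/2$. Gronwall's lemma gives the claim with $c=2c_2/\varepsilon$ and $\mu_1=\varepsilon/(2c_2)$. General initial values follow by density. ∎

**Remark 3.** The proof of [9, Th. 2] uses $\mathcal H\le0$ and $\mathcal M\ge0$ on *all* vectors. It does so for the diagonalized Galerkin system at one truncation, which is a system (1) with a single realization. These inequalities imply $(\Sigma_{\mu'})$ for every $\mu'<\mu$. They also imply $(\mathcal D_{\mu'})$, with the weights $q_ie^{\theta|x-x_i|}$ for small $\theta>0$. Thus Theorem 2(a), applied to that system, recovers every rate below the one established in that proof. Section 5 gives a system where those inequalities yield no positive rate, whereas Theorem 2 does.

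**Remark 4.** The threshold $\delta_0$ comes from compactness and is not explicit. It becomes explicit in terms of $c$ if $\Lambda$ and $B$ are deterministic. Then $u$ solves (1) with the forcing term $(I-\Pi)Cu$. If the exact solution satisfies $(\mathbb E_\mu)$, Duhamel's formula and Gronwall's lemma give, for every $\mathcal S$, the same constant $c$ and the rate
$$\mu-2\sqrt c\,\sup_x\|(I-\Pi)C(x;\cdot)\Pi\|.$$
For $C=C_0(x)+\sum_j\xi_jC_j(x)$, the supremum is at most $\delta(\mathcal S)\sum_{j\ge1}\max_x\|C_j(x)\|_2$.

The same Lyapunov function bounds the Galerkin error for all times.

**Corollary 5.** *In the situation of Theorem 2(b), let $\mathcal R(0)\in D(\mathcal A_{\mathbb L^2})$ and $u(0)=\Pi\mathcal R(0)$. Then there is $c'$, independent of $t$, $\mathbb P$, $\mathcal S$ and the data, such that*
$$
\mathbb E\big[\|\mathcal R(t)-u(t)\|^2\big]\le\mathbb E\big[\|(I-\Pi)\mathcal R(t)\|^2\big]+c'\int_0^te^{-\mu(t-\tau)}\,\mathbb E\big[\|(I-\Pi)\mathcal R(\tau)\|_{H^1}^2\big]\,{\rm d}\tau .
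$$

*Proof.* Again let $\mu=0$, and first take any $u(0)\in D(\mathcal A_{\mathcal S})$. The difference $\Pi\mathcal R-u$ solves (2) with the additional source $-\Pi(\Lambda\partial_x+C)(I-\Pi)\mathcal R$ and the additional boundary term $\Pi B(I-\Pi)\mathcal R_{\rm out}$. Both are $O(\varrho)$, where $\varrho^2=\mathbb E[\|(I-\Pi)\mathcal R\|_{H^1}^2]$.

These terms change only the last two arguments in (7). Step 6, applied to the difference, therefore gives
$$\frac{\rm d}{{\rm d}t}\mathcal L\le-\frac\varepsilon2\mathcal E+O\big(\varrho\,\mathcal E^{1/2}+\varrho^2\big)\le c_3\varrho^2.$$
We integrate, let $u(0)\to\Pi\mathcal R(0)$ and use that $(I-\Pi)\mathcal R$ is orthogonal to $\Pi\mathcal R-u$. ∎

Next, we express the dissipativity condition without weights. We assume:
$$\text{for each pair }i\ne j,\quad C_{ij}\equiv0\quad\text{or}\quad\lambda_i\ne\lambda_j\text{ everywhere}.\tag{N}$$
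This holds for the $2\times2$ systems of [9] and for networks of them. Define
$$
T_i(\xi)=\int_0^L\frac{{\rm d}x}{|\lambda_i|},\qquad\gamma_i(\xi)=\int_0^L\frac{C_{ii}}{|\lambda_i|}\,{\rm d}x,\qquad\Gamma(s;\xi)=\operatorname{diag}\big\{e^{-sT_i-\gamma_i}\big\}.
$$
As usual, $\rho_2(A)=\inf_D\|DAD^{-1}\|_2$, where $D$ ranges over the positive diagonal matrices.

**Corollary 6.** *Under (N), a weight satisfying $(\mathcal D_\mu)$ exists if and only if*
$$
\rho_2\big(B(\xi)\,\Gamma(-\mu/2;\xi)\big)<1\quad\text{for all }\xi\in\Xi.\tag{8}
$$

*Proof.* Write $\Gamma=\Gamma(-\mu/2;\xi)$. By (N), the eigenvector condition means $\mathcal M_{ii}>0$ for all $i$. Integration yields $Q_{\rm out}<Q_{\rm in}\Gamma^{-2}$. So $\mathcal H<0$ gives $\|DB\Gamma D^{-1}\|_2<1$ for $D=Q_{\rm in}^{1/2}$.

Conversely, (8) provides for each $\xi$ a positive diagonal $h$ with $B^{\rm T}hB<h\Gamma^{-2}$. This inequality is strict and linear in $h$. Hence, a partition of unity gives a continuous choice $h(\xi)$. Set
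$$
q_i(x;\xi)=h_i(\xi)\exp\Big(\int_{x_i}^x\frac{2C_{ii}-\mu'}{\lambda_i}\,{\rm d}\tilde x\Big).
$$
Then $\mathcal M_{ii}=(\mu'-\mu)W_{ii}>0$ for $\mu'>\mu$, and $\mathcal H<0$ on $\Xi$ if $\mu'$ is close to $\mu$. ∎

The off-diagonal entries of $C$ do not occur in (8). In the following cases, condition (8) is even a consequence of the location of the eigenvalues.

**Theorem 7.** *Let $\Xi$ be the support of $\mathbb P$, and let*
$$\mu^*=-2\sup\{\operatorname{Re}s:\ s\text{ is an eigenvalue of }\mathcal A_\xi,\ \xi\in\Xi\}\in(-\infty,\infty].$$
*The exact solution violates $(\mathbb E_\mu)$ for every $\mu>\mu^*$ and every $c$. Conversely, the conditions of Theorem 2 hold for every $\mu<\mu^*$ if (N) and one of the following assumptions hold:*

*(i) $n=2$ and $B_{11}=B_{22}=0$ (local feedback);*

*(ii) all entries of $B(\xi)$ are nonnegative for all $\xi$;*

*(iii) $n\le5$, and $T_1(\xi),\dots,T_n(\xi)$ are rationally independent for $\xi$ in a dense subset of $\Xi$.*

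*Proof.* Let $\mathcal A_{\xi_0}v=sv$ with $v\neq0$. Let $w(\cdot;\xi)$ be affine in $x$ with $w_{\rm out}=0$ and $w_{\rm in}=(B(\xi)-B(\xi_0))v_{\rm out}$. For a neighbourhood $O$ of $\xi_0$, the function $u=\mathbf 1_O(\xi)(v+w)$ belongs to $D(\mathcal A_{\mathbb L^2})$. As $O$ shrinks, continuity of the coefficients gives
$$\mathbb E\big[\|(s-\mathcal A_{\mathbb L^2})u\|^2\big]\big/\,\mathbb E\big[\|u\|^2\big]\to0.$$
So $s$ lies in the spectrum of $\mathcal A_{\mathbb L^2}$, and $(\mathbb E_\mu)$ forces $\operatorname{Re}s\le-\mu/2$. This proves the first claim.

Now let $\mu<\mu^*$. Then $(\Sigma_\mu)$ holds, and it remains to verify (8). Fix $\xi$ and substitute
$$v_i(x)=w_i(x)\exp\Big(-\int_{x_i}^x\frac{s+C_{ii}}{\lambda_i}\,{\rm d}\tilde x\Big)$$
into the eigenvalue problem. It becomes $w'=\Theta(x,s)w$ with $w_{\rm in}=B\Gamma(s)w_{\rm out}$, where $\Theta$ has zero diagonal. Let $\Psi$ be the fundamental matrix with $\Psi(0)=I$, and take its traces row by row. The eigenvalues are the zeros of the entire function
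$$\Delta(s)=\det\big(\Psi_{\rm in}-B\Gamma(s)\Psi_{\rm out}\big).$$

Replacing $s$ by $s+{\rm i}\tau$ multiplies $\Theta_{ij}$ by a constant of modulus one and by $\exp\big({\rm i}\tau\int_0^x(\lambda_i^{-1}-\lambda_j^{-1})\big)$. By (N) and the Riemann–Lebesgue lemma, $Z(x)=\int_0^x\Theta$ tends to zero uniformly in $x$ as $\tau\to\infty$. The matrices $\Theta$ and $\Psi$ stay bounded, and
$$\Psi(x)-I=Z(x)\Psi(x)-\int_0^xZ\Theta\Psi .$$
Hence $\Psi\to I$.

Let $U$ be a limit of $\operatorname{diag}\{e^{-{\rm i}\tau_kT_j}\}$ with $\tau_k\to\infty$. The locally bounded functions $\Delta(s+{\rm i}\tau_k)$ converge locally uniformly to $\det(I-B\Gamma(s)U)$. This limit tends to one as $s\to+\infty$. Hurwitz's theorem gives
$$
\det\big(I-B\Gamma(s)U\big)\ne0\quad\text{for }\operatorname{Re}s>-\mu^*/2.\tag{9}
$$
The choice $U=I$ is always possible, by recurrence on the torus. For rationally independent $T_j$, every diagonal unitary $U$ is possible, by Kronecker's theorem.

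Let $\rho$ denote the spectral radius, and let $\rho_0(A)=\max_U\rho(AU)$ over diagonal unitary $U$. We use two facts about real matrices from [2, Sec. 3], where our $\rho_2$ is called $\rho_1$:

- $\rho_2(A)\le\rho(|A|)$, with entrywise modulus;
- $\rho_2(A)=\rho_0(A)$ for $n\le5$.

In case (i), relation (9) says that $B_{12}B_{21}\Gamma_{11}(s)\Gamma_{22}(s)\ne1$ on the half-plane. So this exponential has modulus less than one at $s=-\mu/2$. That modulus equals $\rho(|B\Gamma(-\mu/2)|)^2$, and (8) follows.

In case (ii), $\rho(B\Gamma(s))$ is an eigenvalue for real $s$, by the Perron–Frobenius theorem. It is continuous and vanishes as $s\to\infty$. By (9) it differs from one for $s>-\mu^*/2$. So it is less than one there, and (8) follows.

In case (iii), take $\mu<\mu'<\mu^*$. If the $T_j(\xi)$ are rationally independent, then (9) excludes $\rho_0(B\Gamma(s))=1$ for real $s>-\mu^*/2$, since $U$ can absorb the phase of an eigenvalue. As in case (ii), we get $\rho_0(B\Gamma(-\mu'/2))<1$. By density and continuity, this quantity is at most one on all of $\Xi$. Hence
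$$\rho_2\big(B\Gamma(-\mu/2)\big)\le e^{-(\mu'-\mu)\min_jT_j/2}\,\rho_2\big(B\Gamma(-\mu'/2)\big)<1 .\qquad∎$$

## 4 Choice of the polynomial chaos space

For the uniform law on $[-1,1]$, the orthonormal **Legendre polynomials** satisfy
$$\xi\phi_k=a_{k+1}\phi_{k+1}+a_k\phi_{k-1},\qquad a_0=0,\qquad a_k=\frac k{\sqrt{4k^2-1}}\quad(k\ge1).$$
We have $0<a_k-\frac12\le\frac1{12k^2}$ for $k\ge1$. Products over the components of $\xi$ are denoted by $\phi_{\boldsymbol k}$.

### 4.1 Necessity of a small defect

**Theorem 8.** *For a sequence of finite-dimensional spaces $\mathcal S_K\subset\mathbb L^2$, the following are equivalent.*

*(a) $\delta(\mathcal S_K)\to0$.*

*(b) Whenever a system (1) satisfies $(\Sigma_\mu)$ and $(\mathcal D_\mu)$ with $\mu>0$ and a deterministic weight, the estimate $(\mathbb E_\mu)$ holds on $\mathcal S_K$ for all large $K$ with one constant.*

*Moreover, let $\mathbb P$ be uniform on $[-1,1]^M$. There is one such $2\times2$ system whose Galerkin formulation on $\operatorname{span}\{\phi_{\boldsymbol k}:\boldsymbol k\in\mathbb K\}$ has an exponentially growing solution for every finite nonempty index set $\mathbb K$.*

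*Proof.* Theorem 2 shows that (a) implies (b). For the converse we first consider
$$
\partial_tv_1+\partial_xv_1=bv_2,\qquad\partial_tv_2-\partial_xv_2=bv_1,\qquad v_1(t,0)=v_2(t,1)=0 .\tag{10}
$$
Let $0<b<\pi/2$. Following [3], take $Q=\operatorname{diag}\{\cot\vartheta,\tan\vartheta\}$ with $\vartheta=b'x+\vartheta_0$, $\vartheta_0>0$ and $b<b'<\pi/2-\vartheta_0$. For $\mu=0$, the matrix $\mathcal M$ has diagonal entries $b'/\sin^2\vartheta$ and $b'/\cos^2\vartheta$, and off-diagonal entries $-b/(\sin\vartheta\cos\vartheta)$. It is positive definite, so (10) is exponentially stable.

Let $\pi/2<b<3\pi/2$. For $0\le s<b$ and $k=\sqrt{b^2-s^2}$, the function
$$e^{st}\Big(\frac bk\sin kx,\ \cos kx+\frac sk\sin kx\Big)$$
solves (10) if $\cos k+\frac sk\sin k=0$. This expression is negative at $s=0$ and tends to $1+b$ as $s\to b$. So (10) has a growing solution.

Now fix $j$ and $0<b<\pi/2$, and consider the random system
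$$
L=1,\quad\Lambda=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad B=0,\quad C=-b\begin{pmatrix}0&p\\p^{-1}&0\end{pmatrix},\quad p=2+\xi_j\in[1,3].\tag{11}
$$
The substitution $(v_1,v_2)=(\mathcal R_1,p\mathcal R_2)$ turns every realization into (10). Hence $(\Sigma_\mu)$ holds for some $\mu>0$. Condition $(\mathcal D_\mu)$ holds with $Q=\operatorname{diag}\{e^{-(\mu+1)x},e^{(\mu+1)x}\}$.

Let $\mathcal S\neq\{0\}$ be finite-dimensional. The largest eigenvalue of $\widehat p\,\widehat{p^{-1}}$ is
$$\nu=\max_{0\ne\varphi\in\mathcal S}\frac{\langle p^{-1}\varphi,\varphi\rangle_{\mathbb P}}{\langle\widehat p^{\,-1}\varphi,\varphi\rangle_{\mathbb P}}\le3 .$$
Write $\varphi=\widehat pw=pw-r$ with $w\in\mathcal S$ and $r=(I-\Pi)\xi_jw$. Since $r$ is orthogonal to $w$, the quotient equals $1+\langle p^{-1}r,r\rangle_{\mathbb P}/\langle pw,w\rangle_{\mathbb P}$. Therefore
$$
\nu\ge1+\tfrac19\|(I-\Pi)\xi_j\Pi\|^2.\tag{12}
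$$
For an eigenvector $\varphi$ belonging to $\nu$, the ansatz
$$u=\big(v_1\varphi,\ \nu^{-1/2}v_2\,\widehat{p^{-1}}\varphi\big)$$
reduces the Galerkin formulation of (11) to (10), with $b$ replaced by $b\sqrt\nu<3\pi/2$. There is thus a growing solution whenever $b\sqrt\nu>\pi/2$.

If (a) fails, there are $j$ and $\delta_1>0$ such that the norm in (12) is at least $\delta_1$ for infinitely many $K$. Any $b$ with $b<\pi/2<b\sqrt{1+\delta_1^2/9}$ then contradicts (b).

For a Legendre space, take $j=1$ and $\boldsymbol k\in\mathbb K$ with maximal $k_1$. The recurrence shows $\|(I-\Pi)\xi_1\Pi\|\ge a_{k_1+1}>\frac12$, so $\nu>37/36$. The value $b=1.55$ satisfies $b<\pi/2<b\sqrt{37/36}$ and works for all $\mathbb K$. ∎

### 4.2 Folded Legendre polynomials

The defect of the Legendre spaces is caused by the sharp cut in the three-term recurrence. We spread this cut over $2\ell$ degrees, where $\ell\ge1$ is an integer.

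Set $\psi_k=\phi_k$ for $k<\ell$. For $N\in\{2\ell,4\ell,\dots\}$ and $N-\ell\le k<N$, define the **folded Legendre polynomials**
$$
\begin{aligned}\psi_k&=\cos\theta_k\,\phi_k+\sin\theta_k\,\phi_{k^*},\\ \psi_{k^*}&=-\sin\theta_k\,\phi_k+\cos\theta_k\,\phi_{k^*},\end{aligned}
\qquad k^*=2N-1-k,\qquad\theta_k=\frac\pi{4\ell}\Big(k-N+\ell+\frac12\Big).
$$
The rotated pairs are disjoint. So $(\psi_k)$ is an orthonormal basis with $\psi_0=1$.

Let $N(k)$ be the smallest multiple of $2\ell$ that exceeds $k+\ell$. For a finite index set $\mathbb K\subset\mathbb N_0^M$ we set
$$
\mathbb K^\ell=\bigcup_{\boldsymbol k\in\mathbb K}\ \prod_{j=1}^M\{0,\dots,N(k_j)-1\},\qquad\mathcal S_{\mathbb K}^\ell=\operatorname{span}\{\psi_{\boldsymbol k}:\boldsymbol k\in\mathbb K^\ell\}.
$$

**Theorem 9.** *Let $\mathbb P$ be uniform on $[-1,1]^M$. The space $\mathcal S_{\mathbb K}^\ell$ contains $\phi_{\boldsymbol k}$ for all $\boldsymbol k\in\mathbb K$, and*
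$$\delta(\mathcal S_{\mathbb K}^\ell)\le2/\ell .$$
*If $\mathbb K$ is the tensor product or total degree set of order $K\ge1$, then $\dim\mathcal S_{\mathbb K}^\ell\le(1+3M\ell/K)^M\,|\mathbb K|$.*

*Proof.* For a positive multiple $N$ of $2\ell$, let $\Pi_N$ project onto $\operatorname{span}\{\psi_0,\dots,\psi_{N-1}\}$. Its range contains $\phi_k$ for $k<N-\ell$, which proves the inclusion. Since $N(k)\le k+3\ell$, the set $\mathbb K^\ell$ lies in the index set of the same type and of order $K+3M\ell$. This gives the dimension bound.

To estimate the defect, let first $M=1$. Identify $\phi_k$ with the $k$-th unit vector in the square summable sequences on $\mathbb Z$. On negative indices, extend $\Pi_N$ by the identity and multiplication by $\xi$ by zero. This does not change $\|(I-\Pi_N)\xi\Pi_N\|$.

For this fixed $N$, use the formula for $\theta_k$ on $N-\ell\le k<N+\ell$. Set $\theta_k=0$ below this window and $\theta_k=\pi/2$ above it. Then $\theta_{k^*}=\pi/2-\theta_k$, and
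$$\Pi_N=\operatorname{diag}\{\cos^2\theta_k\}+\operatorname{diag}\{\sin\theta_k\cos\theta_k\}\,\mathsf R,$$
where $\mathsf R$ is the reflection $k\mapsto k^*$.

Let $\mathsf J$ be the average of the left and the right shift. It commutes with $\mathsf R$. Consecutive entries of each of the two diagonal matrices differ by at most $\pi/(4\ell)$. Hence
$$\|(I-\Pi_N)\mathsf J\Pi_N\|\le\|\mathsf J\Pi_N-\Pi_N\mathsf J\|\le\frac\pi{2\ell}.$$
The difference $\xi-\mathsf J$ has the entries $a_k-\frac12$ at the positions $(k-1,k)$ and $(k,k-1)$, where $a_k=0$ for $k\le0$. The entries with $k<N-\ell$ map into the range of $\Pi_N$ and do not contribute. The others form an operator of norm at most $1/(6\ell^2)$, because $N-\ell\ge\ell$. Altogether,
$$\|(I-\Pi_N)\xi\Pi_N\|\le\frac\pi{2\ell}+\frac1{6\ell^2}<\frac2\ell .$$

For general $M$, decompose $\mathbb L^2$ orthogonally according to the indices $k_i$, $i\ne j$, of the folded basis. Both $\xi_j$ and $\Pi$ respect this decomposition. By the definition of $\mathbb K^\ell$, the projection $\Pi$ acts on each summand as zero or as some $\Pi_N$. So the one-dimensional bound carries over. ∎

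Under the assumptions of Theorem 2(b), one fixed $\ell\ge2/\delta_0$ therefore gives $(\mathbb E_\mu)$ for all index sets. The choice $\ell=\lceil\sqrt K\rceil$ needs no knowledge of $\delta_0$ and gives $(\mathbb E_\mu)$ for all large $K$. For fixed $M$ it uses $(1+o(1))|\mathbb K|$ modes. The overhead can be considerable when $M$ is large and $K$ is small.

## 5 Viscoplastic deformations

After scaling the length and the elastic modulus to one, the linearized material model of [9] reads
$$\partial_tv=\partial_x\sigma,\qquad\partial_t\sigma=\partial_xv-2d(x;\xi)\,\sigma .$$
Here $v$ and $\sigma$ are the deviations of velocity and stress, and $d$ may have either sign. The Riemann invariants $\frac12(\sigma\mp v)$ satisfy (1) with
$$\Lambda=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C=d\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}0&\kappa_0\\\kappa_1&0\end{pmatrix}.$$

### 5.1 Bounded random fields

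The speeds are deterministic, so no rescaling is needed. By Theorems 2 and 7(i), every rate $\mu<\mu^*$ holds for the exact solution and for all spaces with sufficiently small defect. Condition (8) becomes
$$|\kappa_0\kappa_1|\exp\Big(\mu-2\int_0^1d(x;\xi)\,{\rm d}x\Big)<1 .$$

To compare with diagonal weights, let $\kappa_0=\kappa_1=1$, i.e. $v=0$ at both ends. Assume $d\ge0$ and $d(\cdot;\xi)\not\equiv0$ for all $\xi$. Then (8) holds for $\mu=0$. An eigenfunction satisfies
$$\operatorname{Re}s\int_0^1\big(|v|^2+|\sigma|^2\big)\,{\rm d}x=-2\int_0^1d\,|\sigma|^2\,{\rm d}x .$$
If $\operatorname{Re}s\ge0$, then $\sigma$ vanishes on an interval. For $s\ne0$ so does $v=\sigma'/s$, and the eigenfunction is zero by uniqueness for ordinary differential equations. For $s=0$ the stress is constant, hence zero, and then $v=0$. Thus $(\Sigma_0)$ holds, and Theorem 2 gives a positive rate.

In contrast, $\mathcal H\le0$ and $\mathcal M\ge0$ cannot hold with $\mu>0$, for any diagonal weights and any truncation. Indeed, these inequalities do not change when $B$ is replaced by $-B$, and the system with $-B$ has the steady states with $\sigma=0$ and $v$ constant in $x$.

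### 5.2 Gaussian random fields

Theorem 2 excludes Gaussian parameters, and for this model it must. Let $d=d_0(x)+\sum_j\xi_jd_j(x)$ with continuous $d_j$, $d_1\not\equiv0$ and independent standard normal $\xi_j$. Let $\kappa_i\in(-1,1]$ and $\beta_i=(1-\kappa_i)/(1+\kappa_i)\ge0$. The boundary conditions are $v=\beta_0\sigma$ at $x=0$ and $v=-\beta_1\sigma$ at $x=1$.

A number $s>0$ is an eigenvalue of a realization if the Sturm–Liouville form
$$
\int_0^1\Big(\sigma'^2+(s^2+2sd)\,\sigma^2\Big){\rm d}x+s\beta_0\,\sigma(0)^2+s\beta_1\,\sigma(1)^2
$$
has lowest eigenvalue zero on $H^1(0,1)$. That lowest eigenvalue is continuous in $s$ and positive for large $s$.

Fix $s_0>0$ and a test function with $\int d_1\sigma^2\,{\rm d}x\ne0$. The value of the form at $s_0$ is a nondegenerate Gaussian variable, so it is negative with positive probability. On that event there is an eigenvalue larger than $s_0$. On the other hand, $(\mathbb E_\mu)$, applied to initial values supported on arbitrary events, would imply $\|e^{t\mathcal A_\xi}\|^2\le ce^{-\mu t}$ almost surely. Since $s_0$ is arbitrary, the exact solution satisfies $(\mathbb E_\mu)$ for no $\mu\in\mathbb R$.

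## 6 Summary

For bounded parameters, continuous coefficients and nonvanishing speeds, a dissipativity condition and a spectral condition imply mean squared decay of the exact solution. The same rate and constant hold for all Galerkin spaces with small defect, after a diagonal rescaling if the speeds are random. For $2\times2$ systems with local feedback, and in the other cases of Theorem 7, all rates below the optimal one are covered.

A vanishing defect is necessary if all these systems are to keep their rates. It fails for Legendre truncations and is achieved by folded Legendre polynomials. We make no general claim at the endpoint $\mu=\mu^*$, and the defect threshold is quantified only for deterministic speeds and boundary matrices.

## References

1. G. Bastin, J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*, Birkhäuser, 2016.
2. J.-M. Coron, G. Bastin, B. d'Andréa-Novel, Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems, *SIAM J. Control Optim.* 47, 2008.
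3. G. Bastin, J.-M. Coron, On boundary feedback stabilization of non-uniform linear 2×2 hyperbolic systems over a bounded interval, *Systems Control Lett.* 60, 2011.
4. M. Gugat, New Lyapunov functions for systems with source terms, arXiv:2410.00671.
5. J.-M. Coron, Strict Lyapunov function for the one-dimensional linear wave equation with a locally distributed damping, arXiv:2607.13811.
6. A. F. Neves, H. S. Ribeiro, O. Lopes, On the spectrum of evolution operators generated by hyperbolic systems, *J. Funct. Anal.* 67, 1986.
7. M. Lichtner, Spectral mapping theorem for linear hyperbolic systems, *Proc. Amer. Math. Soc.* 136, 2008.
8. I. Balogoun, J. Auriol, I. Boussaada, G. Mazanti, A novel necessary and sufficient condition for the stability of 2×2 first-order linear hyperbolic systems, arXiv:2412.13929.
9. M. Bambach, S. Gerster, M. Herty, M. Imran, Feedback control for random, linear hyperbolic balance laws, arXiv:2007.00526.
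10. S. Chu, M. Herty, A. Kurganov, Numerical analysis of stabilization for random hyperbolic systems of conservation laws, arXiv:2505.08511.
11. Y. Zhang, J. Auriol, H. Yu, Robust boundary stabilization of stochastic hyperbolic PDEs, arXiv:2312.16636.
12. B. Sonday, R. Berry, H. Najm, B. Debusschere, Eigenvalues of the Jacobian of a Galerkin-projected uncertain ODE system, *SIAM J. Sci. Comput.* 33, 2011.
13. R. Pulch, F. Augustin, Stability preservation in stochastic Galerkin projections of dynamical systems, arXiv:1708.00958.
14. L. Evangelisti, H. Pfifer, On the application of Galerkin projection based polynomial chaos in linear systems and control, *Automatica* 167, 111768, 2024.
15. H. Meghaichi, Y. Xing, Hyperbolicity-preserving stochastic Galerkin methods for conservation laws based on associative truncated products on polynomial spaces, arXiv:2606.12632.
16. Y. Shizuta, S. Kawashima, Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation, *Hokkaido Math. J.* 14, 1985.
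17. J. Glimm, Solutions in the large for nonlinear hyperbolic systems of equations, *Comm. Pure Appl. Math.* 18, 1965.
18. R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, *J. Math. Anal. Appl.* 32, 1970.
19. J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
20. P. R. Halmos, Ten problems in Hilbert space, *Bull. Amer. Math. Soc.* 76, 1970.
21. I. D. Berg, On approximation of normal operators by weighted shifts, *Michigan Math. J.* 21, 1975.
22. R. R. Coifman, Y. Meyer, Remarques sur l'analyse de Fourier à fenêtre, *C. R. Acad. Sci. Paris* 312, 1991.
23. T. Kilgore, J. Prestin, K. Selig, Orthogonal algebraic polynomial Schauder bases of optimal degree, *J. Fourier Anal. Appl.* 2, 1996.
24. X. Wan, G. E. Karniadakis, An adaptive multi-element generalized polynomial chaos method for stochastic differential equations, *J. Comput. Phys.* 209, 2005.
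25. B. Jacob, H. Zwart, *Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces*, Birkhäuser, 2012.
26. J. Prüss, On the spectrum of $C_0$-semigroups, *Trans. Amer. Math. Soc.* 284, 1984.
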